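# Approximation algorithms for fixed-charge network design with relaxed requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the fixed-charge network design problem: in an undirected graph with $m$ edges of arbitrary costs and capacities, buy a cheapest set of edges that gives every cut its required capacity. Even for one pair of terminals, the known performance guarantees are polynomial and the problem is as hard as label cover. We show that this changes if a small part of the requirement may be left unmet.

For one pair and any fixed $\epsilon,\gamma>0$, a randomized polynomial-time algorithm meets a $1-\epsilon$ fraction of the requirement at $O(m^\gamma)$ times the optimal cost of meeting all of it. In quasi-polynomial time the factor is $2^{O(\sqrt{\log m\log\log m})}$. The exponent $1/2$ of $\log m$ is best possible unless NP has randomized quasi-polynomial-time algorithms.

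With an extra factor logarithmic in the maximum requirement $f_{\max}$, the algorithm extends to single-source requirements. It also extends to all proper functions if $1-\epsilon$ is replaced by $1/2-\epsilon$, so three copies of each chosen edge meet all requirements. For one pair with no relaxation, we obtain an $O(f_{\max}^{2/3}m^\gamma)$-approximation algorithm.

## 1 Introduction

In the *fixed-charge network design problem*, also called capacitated survivable network design, we are given an undirected multigraph $G=(V,E)$ with $m$ edges. Edge $e$ can be bought at cost $c(e)\ge0$, and then provides capacity $u(e)$. We seek a cheapest set of edges that provides capacity at least $f(S)$ across each cut $\delta(S)$.

Goemans, Goldberg, Plotkin, Shmoys, Tardos & Williamson [13] studied this model because the links of a real network come in very different sizes. For proper functions $f$ they gave a guarantee of $2\min\{f_{\max},m\}$, and a guarantee of $O(\log f_{\max})$ when edges can be bought any number of times. They pointed out that they could not improve the first bound even for a single pair of terminals.

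Jain [16] has since given a 2-approximation algorithm for unit capacities, but arbitrary capacities have resisted. Carr, Fleischer, Leung & Phillips [5] used knapsack-cover inequalities to obtain a guarantee of one more than the size of the largest bond. Chakrabarty, Chekuri, Khanna & Korula [6] gave a logarithmic guarantee when all cuts have the same requirement. They also showed that for one pair, the integrality gap of the knapsack-cover relaxation can be linear in the number of vertices. Hajiaghayi, Khandekar, Kortsarz & Nutov [14] showed that the single-pair problem contains the group Steiner problem on trees. Chakrabarty, Krishnaswamy, Li & Narayanan [7] proved it hard to approximate within $2^{\log^{1-\gamma}m}$ for every $\gamma>0$.

The last result concerns solutions that meet the requirement in full. A designer would often accept 99% of the capacity, or a few parallel copies of a link. Andrews, Antonakopoulos & Zhang [1] obtained polylogarithmic guarantees, with polylogarithmically many copies, for a multicommodity problem in which all capacities are equal. We determine the effect of such a relaxation for arbitrary capacities. Throughout, cost is compared with the optimum of the unrelaxed problem.

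- For one pair, we meet a $1-\epsilon$ fraction of the requirement in expected time $m^{O(d^2)}$ with cost factor $\epsilon^{-2}m^{4/d}(\log m)^{O(d)}$, for any integer $d\ge1$ (Theorem 3.2). For fixed $\epsilon$, this gives $O(m^\gamma)$ in polynomial time and $2^{O(\sqrt{\log m\log\log m})}$ in quasi-polynomial time.
- Under a standard complexity assumption, no quasi-polynomial-time algorithm achieves cost factor $\rho=2^{\log^{1/2-\gamma}m}$, even if it need only meet a $1/\rho$ fraction of the requirement (Theorem 3.9). Thus the threshold of the relaxed single-pair problem in quasi-polynomial time is $2^{\log^{1/2\pm o(1)}m}$.
- For one pair with no relaxation, we obtain the guarantee $O(f_{\max}^{2/3}m^\gamma)$ (Corollary 3.8). This improves the bound of [13] by a polynomial factor when $f_{\max}=m^a$ for a constant $0<a<3/2$.
- With an extra factor logarithmic in $f_{\max}$, we meet a $1-\epsilon$ fraction of any single-source requirements, and a $1/2-\epsilon$ fraction of any proper function (Theorem 4.2).

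| Function $f$ | Unlimited copies | One copy, full requirement | One copy, relaxed (this paper) |
|---|---|---|---|
| single pair | 2 [6] | $2\min\{f_{\max},m\}$ [13]; $O(f_{\max}^{2/3}m^\gamma)$ (this paper) | $O(m^\gamma)$, fraction $1-\epsilon$ |
| single source | $O(\log f_{\max})$ [13] | $2\min\{f_{\max},m\}$ [13] | $O(m^\gamma\log 2f_{\max})$, fraction $1-\epsilon$ |
| proper | $O(\log f_{\max})$ [13] | $2\min\{f_{\max},m\}$ [13] | $O(m^\gamma\log 2f_{\max})$, fraction $\frac12-\epsilon$ |

*Figure 1: Polynomial-time guarantees in terms of $m$ and $f_{\max}$, for fixed $\epsilon,\gamma>0$.*

The difficulty is that a large edge is worth its cost only if many small edges feed it. We divide the capacities into $d$ scales and regroup the optimal flow into paths that have the same thickness throughout. Each step of such a path is either a large edge or a bundle of thinner paths. A linear program can optimize over these recursive objects.

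Regrouping increases the congestion by a polylogarithmic factor at each scale. The main point of the paper is that this congestion can be cancelled. The error made at each scale is a circulation, and it can be written in terms of cycles of the same recursive kind. The optimal flow is therefore *exactly* the expectation of a structured random flow, and the average of enough samples has congestion $1+\epsilon$.

Several of our tools come from earlier work. The regrouping uses Räcke's decomposition trees [18], which Chen, Laekhanukit, Liao & Zhang [9] also applied to survivable network design. The trade-off between depth and guarantee follows Charikar et al. [8]. Sampling a linear program from the top down goes back to Garg, Konjevod & Ravi [12], and Bamas, Li & Rohwedder [4] use it to add packing constraints to dynamic programs. Correcting the error of a crude routing is familiar from maximum flow algorithms such as Sherman's [21]. Section 4 handles terminals in batches, as do Chuzhoy & Khanna [11].

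Section 2 gives definitions and the published results that we use. Section 3 recalls the earlier algorithm for one pair, presents the new one, and proves the lower bound. Section 4 treats general requirements.

## 2 Preliminaries and Definitions

The problem is the following integer program, where $u$ and $f$ are integral:

$$
\begin{array}{lll}
\text{minimize}&\sum_{e\in E}c(e)x(e)\\
\text{subject to}&\sum_{e\in\delta(S)}u(e)x(e)\ge f(S)&S\subseteq V,\\
&x(e)\in\{0,1\}&e\in E.
\end{array}
$$

We assume that it is feasible, that $G$ has no loops or isolated vertices, and that $m\ge4$. We fix an optimal edge set $F$, of cost OPT. Logarithms are to base 2, and running times omit a factor polynomial in the input length.

For $H\subseteq E$, let $u_H(S)$ be the capacity of $H\cap\delta(S)$. The set $H$ is *$\beta$-feasible* if $u_H(S)\ge\beta f(S)$ for all $S$.

A function $f:2^V\to\mathbf N$, given by a value oracle, is *proper* if $f(V)=0$, $f(S)=f(V-S)$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. Its maximum $f_{\max}$ is attained at a singleton. In the *single-source* case, there is a root, each other vertex $v$ has a requirement $r(v)$, and $f(S)$ is the largest $r(v)$ over the vertices that $S$ separates from the root. In the *single-pair* case, $f(S)=k$ if $S$ separates $s$ from $t$, and $f(S)=0$ otherwise.

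A flow $\psi$ is a real vector on the edges, signed according to a fixed orientation, and $|\psi|$ is its coordinatewise absolute value. When we decompose a flow into simple paths and cycles, each of them uses every edge in the direction of the flow.

**Theorem 2.1** ([18]; see also [15]) *There is an integer $q=q(m)\ge2$, with $q=(\log m)^{O(1)}$, such that the following holds. Every connected graph with at most $m$ edges and positive capacities $g$ has a tree $T$, whose leaves are the vertices of the graph, and a unit flow $R(a,b)$ from $a$ to $b$ for every ordered pair of vertices, with two properties:*

1. *The capacity of an edge of $T$ is the $g$-capacity of the cut that it induces on the leaves.*
2. *If demands $D(a,b)\ge0$, routed along $T$, put on each tree edge at most $\rho$ times its capacity, then $\sum_{a,b}D(a,b)|R(a,b)|\le\rho q\,g$.*

For a set $W$ of terminals, we say that $S$ *isolates* $a\in W$ if $S\cap W=\{a\}$.

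**Theorem 2.2** ([10, 17]) *In an undirected capacitated graph, there is a fractional packing of paths between distinct terminals in which, for every terminal $a$, the paths ending at $a$ have total value equal to the least capacity of a cut isolating $a$.*

**Theorem 2.3** (Gomory–Hu; see [20, Chapter 15]) *In an undirected capacitated graph with terminal set $W$, there are a tree on $W$ and a partition of the vertices into sets $V_a\ni a$, $a\in W$, with the following property. For each tree edge $ab$, the union of the sets on one side of it is a minimum $a$–$b$ cut.*

A *label cover instance* is a bipartite multigraph whose vertices are called variables and whose edges are called constraints. Each constraint lists the pairs of labels that it accepts for its two variables. The *value* of the instance is the largest fraction of constraints satisfied by one labeling.

**Theorem 2.4** ([2, 19]) *Given a formula of length $n_0$ and an integer $r\ge1$, one can construct in time $n_0^{O(r)}$ a label cover instance whose value is 1 if the formula is satisfiable, and at most $2^{-r}$ otherwise.*

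## 3 The Algorithm

In this section there is one pair $s,t$, with requirement $k=f_{\max}$.

### 3.1 The previous algorithm

The algorithm of [13] reduces the maximum deficiency by at least one in each phase. For one pair, a phase amounts to buying a cheapest augmenting path.

**Lemma 3.1** *A set $H$ that carries an $s$–$t$ flow of value $k-p$ can be made feasible in polynomial time at additional cost at most $p\cdot\mathrm{OPT}$.*

**Proof:** While $H$ is infeasible, take a maximum flow in $H$. Buy a cheapest augmenting path in $G$, where the edges of $H$ are free. There is an augmenting path in $H\cup F$, so this costs at most OPT. Each phase adds an edge and increases the integral maximum flow value. ∎

There is also a simple $m$-approximation algorithm, as observed in [13]: add edges in order of increasing cost until the set is feasible. The last edge costs at most OPT.

### 3.2 The improved algorithm

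**Theorem 3.2** *For every integer $d\ge1$ and every $0<\epsilon<1$, there is a randomized algorithm for the single-pair problem that runs in expected time $m^{O(d^2)}$ and returns a $(1-\epsilon)$-feasible set of cost at most*

$$\epsilon^{-2}\,m^{4/d}(\log m)^{O(d)}\cdot\mathrm{OPT}.$$

A constant $d$ gives the polynomial-time guarantee. The choice $d=\lceil\sqrt{\log m/\log\log m}\,\rceil$ gives the quasi-polynomial-time guarantee.

We define a linear program and then prove three things. First, the program can be solved, and its solution describes a random flow. Second, this flow is concentrated on every edge. Third, the program has a cheap solution.

We begin by normalizing the instance. If $\epsilon<1/m$, the $m$-approximation algorithm suffices, so assume $\epsilon\ge1/m$. Divide all capacities by $k$, lower those above 1 to 1, and raise those below $\epsilon/m$ to $\epsilon/m$. From now on $u$ denotes these capacities, so $m^{-2}\le u(e)\le1$. The set $F$ still carries a unit $s$–$t$ flow $\varphi^*$.

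It is enough to find a set that carries a flow of value $1-\epsilon$. No cut gained more than $\epsilon$ in the normalization, so such a set is $(1-2\epsilon)$-feasible, and we may start with $\epsilon/2$ in place of $\epsilon$.

Set

$$\Delta=\max\{q,\lceil m^{2/d}\rceil\},\qquad \kappa=2(3q)^d,\qquad h^*=(d+1)^2,\qquad M=m\kappa\Delta .$$

For each *level* $i=0,\dots,d$, let $\tau_i=\Delta^{i-d}$. An edge is *$i$-big* if $u(e)\ge\tau_i$. Thus $\tau_d=1$, and every edge is 0-big.

**The linear program.** A *use* consists of a level $i$, an $i$-big edge, and a direction for that edge. It stands for sending $\tau_i$ units across the edge. A *profile* is a nonnegative vector $z$ indexed by the uses. We need three linear functions of a profile:

- $\mathrm{flow}(z)\in\mathbf R^E$ is the net flow sent, so opposite uses cancel.
- $\mathrm{load}(z)\in\mathbf R^E$ is the total amount sent across each edge, with no cancellation.
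- $\mathrm{cost}(z)$ charges the full cost $c(e)$ for every use of $e$.

We define polytopes $P_h(a,b,i)$, possibly empty, of profiles that send $\tau_i$ units from $a$ to $b$. Let $P_0(a,a,i)=\{0\}$. For $a\ne b$, let $P_0(a,b,i)$ be the convex hull of the unit vectors of the level-$i$ uses directed from $a$ to $b$.

For $h\ge1$, let $P_h(a,b,i)$ consist of the profiles $z$ with $\mathrm{load}(z)\le\kappa u$ that are convex combinations of vectors of the following two kinds:

- *Series:* $y_1+\dots+y_\Delta$, where $y_r\in P_{h-1}(v_{r-1},v_r,i)$ for some vertices $a=v_0,v_1,\dots,v_\Delta=b$.
- *Parallel* (if $i\ge1$): $\Delta y$, where $y\in P_{h-1}(a,b,i-1)$.

We always have $0\in P_h(a,a,i)$. Hence a series may have fewer than $\Delta$ terms, and $P_{h-1}(a,b,i)\subseteq P_h(a,b,i)$. The profiles in $P_h(a,a,i)$ describe circulations. The linear program is as follows, where sums of sets are Minkowski sums:

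$$
(LP)\qquad
\begin{array}{ll}
\text{minimize}&\mathrm{cost}(z)\\
\text{subject to}&z\in P_{h^*}(s,t,d)+M\sum_{a\in V}\sum_{i=0}^d P_{h^*}(a,a,i),\\
&|\mathrm{flow}(z)|\le u,\\
&\mathrm{load}(z)\le\kappa u.
\end{array}
$$

The load may exceed the capacities by a large factor, but the net flow may not exceed them at all.

**Lemma 3.3** *In time $m^{O(d^2)}$ one can solve $(LP)$ and obtain, at every depth of the recursion, the convex combinations that define the solution, in a form from which one can sample.*

**Proof:** We use the standard description of the convex hull of a union of polytopes [3]. Let $K_h(a,b,i)$ be the cone consisting of $0$ and all $(\lambda z,\lambda)$ with $\lambda\ge0$ and $z\in P_h(a,b,i)$. For $h=0$ it has an explicit description.

For $h\ge1$, form an acyclic network with arcs from $(v,r-1)$ to $(w,r)$, for all $v,w\in V$ and $1\le r\le\Delta$. If $i\ge1$, add one extra arc from $(a,0)$ to $(b,\Delta)$. Introduce variables for a flow of value $\lambda$ from $(a,0)$ to $(b,\Delta)$.

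An ordinary arc with flow $\mu$ carries a vector $y$ with $(y,\mu)\in K_{h-1}(v,w,i)$. The extra arc with flow $\mu$ carries $\Delta y$, where $(y,\mu)\in K_{h-1}(a,b,i-1)$. Require that $z$ be the sum of the carried vectors and that $\mathrm{load}(z)\le\lambda\kappa u$.

Decomposing the flow into paths shows that this system describes the points $(z,\lambda)$ of $K_h(a,b,i)$. A random path of the decomposition, together with the normalized vectors $y/\mu$ on its arcs, is a random term of the convex combination. The size of the system grows by a factor $m^{O(1)}$ with each increase of $h$. ∎

**Sampling.** Given $z\in P_h(a,b,i)$ in this form, the procedure SAMPLE returns a random integral profile $Z$. If $h=0$, it returns a random term of the convex combination. Otherwise it chooses a random term, which is a sum of $\Delta$ profiles of depth $h-1$, all equal in the parallel case. It calls itself independently on each of them and returns the sum of the results. By induction, $\mathbf E Z=z$, and $\mathrm{flow}(Z)$ always sends $\tau_i$ units from $a$ to $b$.

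Let $C_h=4(h+1)\Delta\kappa$.

**Lemma 3.4** *Fix an edge $e$, and let $\phi(z)=\mathrm{flow}(z)_e/u(e)$ and $\ell(z)=\mathrm{load}(z)_e/u(e)$. If $z\in P_h(a,b,i)$ and $|\theta|\le1/C_h$, then*

$$\mathbf E\exp(\theta\phi(Z))\le\exp\big(\theta\phi(z)+C_h\theta^2\ell(z)\big).$$

**Proof:** We use induction on $h$, with $C_{-1}=0$. Let $Y$ be the term chosen first, so that $Y=Z$ if $h=0$. Then $\mathbf EY=z$ and $|\phi(Y)|\le\ell(Y)\le\Delta\kappa$. By independence and induction, the expectation of $\exp(\theta\phi(Z))$ given the first choice is at most $\exp(X)$, where

$$X=\theta\phi(Y)+C_{h-1}\theta^2\ell(Y).$$

We have $|X|\le2|\theta|\ell(Y)\le1$. Therefore $\exp(X)\le1+X+X^2$ and $X^2\le4\theta^2\Delta\kappa\,\ell(Y)$. Taking expectations gives $\mathbf E\exp(X)\le1+\theta\phi(z)+C_h\theta^2\ell(z)$. ∎

**A cheap solution.** The following construction is needed only for the analysis. It takes place in the component of $F$ that contains $s$ and $t$, and we may assume that this component supports $\varphi^*$.

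For $j\ge0$, let $u_j(e)=\min\{u(e),\tau_j\}$. For $j\ge1$, apply Theorem 2.1 to the component with capacities $u_j$, obtaining a tree $T_j$ and flows $R_j(a,b)$. Let $N_j$ be the union of $T_j$ and the $j$-big edges of the component. Let $N_0$ be the component itself, with no tree.

An edge of $T_j$ is *thin* if its capacity is less than $\tau_j$. No $j$-big edge crosses the cut of a thin edge, so every thin edge is a bridge of $N_j$.

A *route of level $j$* is a simple path in $N_j$ between two vertices of $G$, or a simple cycle in $N_j$, that has a direction and contains no thin edge. Its visits to vertices of $G$ divide it into at most $m+1\le\Delta^d$ *pieces*. A piece is either a $j$-big edge or a *tree piece*, which is the path of $T_j$ between two leaves. A route of level $j$ with weight $w$ is understood to carry $w\tau_j$ units of flow.

To *transfer* a flow to $N_{j-1}$, keep its value on the $(j-1)$-big edges and move its value on every other edge to the corresponding path of $T_{j-1}$. This preserves the net outflow at every vertex. For $j=1$ nothing is moved.

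**Lemma 3.5** *Let $1\le j\le d$.*

(a) *Suppose that flows $\psi_1,\psi_2,\dots$ satisfy $\sum_r|\psi_r|\le\rho u_j$. Transfer each to $N_{j-1}$ and decompose it. In total, the resulting paths and cycles put at most $\rho u_j(e)$ on each $(j-1)$-big edge $e$. On each edge of $T_{j-1}$ they put at most $\rho$ times its capacity.*

(b) *Every simple cycle of $N_{j-1}$ is a route. If $(a,b)$ is a tree piece of level $j$, then every simple $a$–$b$ path of $N_{j-1}$ is a route.*

**Proof:** An edge of $T_{j-1}$ receives flow only from edges of its cut that are not $(j-1)$-big. On those edges $u_j=u_{j-1}$. This proves (a).

For (b), a cycle contains no bridge. A demand of $\tau_j$ from $a$ to $b$ fits in $T_j$, so $\tau_j|R_j(a,b)|\le qu_j$. Hence every $a$–$b$ cut has $u_j$-capacity at least $\tau_j/q\ge\tau_{j-1}$. Such a cut either contains a $(j-1)$-big edge or has the same capacity under $u_{j-1}$. In both cases its $u_{j-1}$-capacity is at least $\tau_{j-1}$. Thus no thin edge of $T_{j-1}$ separates $a$ from $b$. A simple $a$–$b$ path uses a bridge only if the bridge separates $a$ from $b$. ∎

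We now assign a profile $z(Q)$ to each route $Q$, by induction on its level $j$. It is the sum of the contributions of the pieces of $Q$. An edge contributes the unit vector of its use at level $j$. For a tree piece $(a,b)$, fix once and for all a decomposition of the transfer of $R_j(a,b)$ to $N_{j-1}$. Its paths $Q'$ have values $p_{Q'}$ that sum to 1, and the piece contributes

$$\Delta\sum_{Q'}p_{Q'}\,z(Q').\tag{1}$$

The cycles of the decomposition are omitted here. They are accounted for in Lemma 3.7.

**Lemma 3.6** *If $Q$ is a route of level $j$ from $a$ to $b$, then $z(Q)\in P_{h^*}(a,b,j)$. For a cycle, $a=b$ may be any vertex of $G$ on it.*

**Proof:** We first bound the load. The route, with weight 1, puts at most its capacity on each edge of $T_j$, and its level-$j$ uses have load at most $u$.

Expand the tree pieces by (1), one level at a time. Suppose that the weighted routes reached at level $i$ put at most $\rho$ times its capacity on each edge of $T_i$. By Theorem 2.1, the corresponding multiples of the flows $R_i$ have total absolute value at most $\rho qu_i$. By Lemma 3.5(a), the uses at level $i-1$ have load at most $\rho qu$, and the supposition holds at level $i-1$ with $\rho q$. Therefore

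$$\mathrm{load}(z(Q))\le(1+q+\dots+q^j)\,u\le\kappa u.$$

This applies also to any run of consecutive pieces of $Q$, since such a run is itself a route.

We now show that depth $h_j=(j+1)(d+1)-1<h^*$ suffices at level $j$. An edge piece has depth 0. By induction and convexity, (1) is a parallel term, so a tree piece has depth $h_{j-1}+1$. There are at most $\Delta^d$ pieces, so $d$ rounds of series composition combine them. Every intermediate profile belongs to a route and therefore meets the load constraint. The total depth is $d=h_0$ at level 0, and $h_{j-1}+1+d=h_j$ at level $j\ge1$. ∎

**Lemma 3.7** *$(LP)$ has a feasible solution $z^*$ with $\mathrm{flow}(z^*)=\varphi^*$ and $\mathrm{cost}(z^*)\le\kappa\Delta\cdot\mathrm{OPT}$.*

**Proof:** For $j=d,d-1,\dots,0$ we construct a weighted family $\mathcal R_j$ of routes of level $j$ and a circulation $\Theta_j$. Let $B_j$ be the net flow that $\mathcal R_j$ carries on its edge pieces. Let $D_j(a,b)$ be the total amount that it carries on tree pieces from $a$ to $b$. Put $\rho_j=(3q)^{d-j+1}$ and

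$$\Psi_j=\sum_{a,b}D_j(a,b)R_j(a,b)+\Theta_j .$$

For $j\ge1$ we maintain

$$\varphi^*=B_d+\dots+B_j+\Psi_j,\tag{2}$$

$$\sum_{a,b}D_j(a,b)|R_j(a,b)|+|\Theta_j|\le\rho_ju_j.\tag{3}$$

Every $s$–$t$ cut has capacity at least $1=\tau_d$, so the $s$–$t$ path $Q_0$ of $T_d$ is a route. Let $\mathcal R_d$ consist of $Q_0$ with weight 1, and let $\Theta_d=\varphi^*-R_d(s,t)$. Then (2) holds. So does (3), because $|R_d(s,t)|\le qu$, $|\varphi^*|\le u$ and $u_d=u$.

Given level $j\ge1$, transfer $\Theta_j$ and each flow $D_j(a,b)R_j(a,b)$ to $N_{j-1}$. Decompose them, using for $R_j(a,b)$ the decomposition fixed in (1). Let $\mathcal R_{j-1}$ contain all the resulting paths *and cycles*, each with weight equal to its value divided by $\tau_{j-1}$. They are routes by Lemma 3.5(b).

The flow $B_{j-1}$ is exactly the restriction of $\Psi_j$ to the $(j-1)$-big edges. Hence $\Psi_j-B_{j-1}$ is supported on the other edges, and $|\Psi_j-B_{j-1}|\le\rho_ju_{j-1}$. For $j\ge2$, define

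$$\Theta_{j-1}=\Psi_j-B_{j-1}-\sum_{a,b}D_{j-1}(a,b)R_{j-1}(a,b).$$

This is a circulation, since $\mathcal R_{j-1}$ and $\Psi_j$ have the same net outflow at every vertex. Equation (2) is preserved. By Lemma 3.5(a) and Theorem 2.1,

$$\sum_{a,b}D_{j-1}(a,b)|R_{j-1}(a,b)|\le\rho_jq\,u_{j-1}.$$

The left side of (3) at level $j-1$ is thus at most $(2q+1)\rho_ju_{j-1}\le\rho_{j-1}u_{j-1}$.

For $j=1$ every edge is 0-big. So $B_0=\Psi_1$, we may take $\Theta_0=0$, and $\varphi^*=B_d+\dots+B_0$.

Let $z^*$ be the profile formed by the weighted edge pieces of all the families. We have just shown that $\mathrm{flow}(z^*)=\varphi^*$. By Lemma 3.5(a), the uses of $e$ at level $j-1$ have load at most $\rho_ju_j(e)$. Their total weight is therefore at most $\rho_j\tau_j/\tau_{j-1}=\rho_j\Delta$. There are no uses at level $d$, only edges of $F$ are used, and $\sum_{j=1}^d\rho_j\le\kappa$. It follows that $\mathrm{load}(z^*)\le\kappa u$ and $\mathrm{cost}(z^*)\le\kappa\Delta\cdot\mathrm{OPT}$.

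Finally, the paths in $\mathcal R_{j-1}$, with their weights, are exactly those obtained by expanding the tree pieces of $\mathcal R_j$ according to (1). Consequently

$$z^*=z(Q_0)+\sum_Q w_Q\,z(Q),$$

where the sum runs over the cycles of all the families and $w_Q$ is the weight of $Q$. Every cycle has an edge piece, so $\sum_Qw_Q\le m\kappa\Delta=M$. Group the cycles by level and by a chosen starting vertex. Lemma 3.6, convexity, and the fact that $0\in P_{h^*}(a,a,i)$ now give the first constraint of $(LP)$. ∎

**Proof of Theorem 3.2:** Solve $(LP)$, obtaining $z=z^{st}+M\sum_{a,i}z^{a,i}$. A *trial* calls SAMPLE once on $z^{st}$ and $M$ times on each $z^{a,i}$, and adds the results. Its outcome has expectation $z$, and its net flow is always a unit $s$–$t$ flow.

Let $C=C_{h^*}$. Perform $N=\lceil4C\kappa\epsilon^{-2}\ln(8m)\rceil$ trials, with all calls independent, and let $Z$ be the sum of their outcomes. Buy the set $H$ of edges used in $Z$.

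Fix an edge. Applying Lemma 3.4 to each call, and using $\ell(z)\le\kappa$, we obtain

$$\mathbf E\exp\big(\theta(\phi(Z)-N\phi(z))\big)\le\exp(C\theta^2N\kappa)\qquad\text{for }|\theta|\le1/C.$$

With $\theta=\pm\epsilon/(2C\kappa)$, Markov's inequality gives

$$\Pr\big[\,|\phi(Z)-N\phi(z)|\ge\epsilon N\,\big]\le2\exp\Big(-\frac{\epsilon^2N}{4C\kappa}\Big)\le\frac1{4m}.$$

Recall that $|\phi(z)|\le1$. So with probability at least $3/4$, the unit flow $\mathrm{flow}(Z)/N$ is at most $(1+\epsilon)u$ in absolute value on every edge. It is supported on $H$, so $H$ then carries a flow of value $1/(1+\epsilon)\ge1-\epsilon$.

Also $c(H)\le\mathrm{cost}(Z)$, which is at most $4N\,\mathrm{cost}(z)$ with probability at least $3/4$. The flow value and the cost can both be checked, and we repeat until both bounds hold. By Lemma 3.7, the cost factor is at most

$$4N\kappa\Delta=O(\epsilon^{-2}d^2\Delta^2\kappa^3\log m)=\epsilon^{-2}m^{4/d}(\log m)^{O(d)}.\qquad∎$$

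The previous algorithm can supply the missing part of the flow.

**Corollary 3.8** *For every fixed $\gamma>0$, the single-pair problem, with its requirement met in full, has a randomized $O(f_{\max}^{2/3}m^\gamma)$-approximation algorithm that runs in expected polynomial time.*

**Proof:** The case $k=1$ is a shortest path problem. Otherwise apply Theorem 3.2 with $\epsilon=k^{-1/3}$ and a constant $d>4/\gamma$. This costs $O(k^{2/3}m^\gamma)\cdot\mathrm{OPT}$ and leaves a deficiency of at most $k^{2/3}$. Finish with Lemma 3.1. ∎

### 3.3 The guarantee is nearly tight

Our analysis loses a factor at every scale of capacities. We now show that such a loss is unavoidable. We start from a layout like the one used in [6] for directed graphs. In an undirected graph, flow can avoid a violated constraint by making a detour, but the detour is at least three times as long as the direct connection. Substituting the construction into itself makes these losses multiply.

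**Theorem 3.9** *Fix $0<\gamma<1/2$ and let $\rho=2^{\log^{1/2-\gamma}m}$. Suppose that a quasi-polynomial-time algorithm for the single-pair problem returns a $(1/\rho)$-feasible set of cost at most $\rho\cdot\mathrm{OPT}$. Then every problem in NP has a quasi-polynomial-time algorithm, which is randomized if the given algorithm is.*

**Proof:** Let $J$ be an integer, chosen below. From a formula of length $n_0$, Theorem 2.4 gives a label cover instance of size $n_0^{O(J)}$ whose value is either 1 or at most $\sigma=10^{-6}(2/3)^{3J}$. Let it have $L$ constraints, and let $\deg(v)$ be the degree of variable $v$. The degrees sum to $2L$.

We build two-terminal graphs $G_0,\dots,G_J$. The graph $G_j$ has requirement $k_j=L^j$ and *budget* $b_j=(4L/3)^j$. The graph $G_0$ is one edge of cost 1 and capacity 1. To describe $G_j$, we measure capacity in units of $k_{j-1}$ and cost in units of $b_{j-1}$.

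- An edge $ss'$ has capacity $L$ and cost $L/9$.
- Each left variable $v$ is joined to $s'$, and each right variable $v$ is joined to $t$, by a free edge of capacity $\deg(v)$.
- For each variable $v$ and label $a$, a *label edge* of capacity $\deg(v)$ and cost $\deg(v)/9$ joins $v$ to a vertex $(v,a)$.
- For each constraint $vw$ and each pair $(a,b)$ that it accepts, a separate copy of $G_{j-1}$ has terminals $(v,a)$ and $(w,b)$.

Because of its first edge, a copy of $G_{j-1}$ carries at most one unit.

Suppose the value is 1. We claim that $G_j$ has a feasible set of cost at most $b_j$. Buy $ss'$, the free edges, and the label edges of a satisfying labeling. For each constraint, buy the inductive solution in the copy that corresponds to the two labels. This carries $L$ units at cost at most $L/9+2L/9+L=4L/3$.

Suppose the value is at most $\sigma$. We claim that for $j\le J$, every subgraph of $G_j$ that carries a fraction $\beta$ of $k_j$ costs at least $(3/2)^j\beta b_j$. This is clear for $j=0$. For $j\ge1$, put $\alpha=(3/2)^{j-1}$. In our units, the induction hypothesis says that sending $y$ through a copy costs at least $\alpha y$. We must show that sending $x>0$ through $G_j$ costs at least $2\alpha x$.

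Assume that a subgraph of smaller cost carries $x$. It contains $ss'$, so $L<18\alpha x$. Take an acyclic flow of value $x$ and decompose it into simple paths. No two paths cross a copy in opposite directions. Each path crosses an odd number of copies, and we call it *direct* if it crosses exactly one. A direct path has the form $s,s',v,(v,a),\dots,(w,b),w,t$, so both of its label edges are bought.

Call a variable *heavy* if more than $72\alpha$ of its label edges are bought, and *light* otherwise. A heavy variable $v$ accounts for cost at least $8\alpha\deg(v)$. So the heavy variables have total degree at most $x/4$, and the direct paths through them carry at most $x/4$.

Let $p$ be the number of copies whose two label edges are bought and belong to light variables. Give each light variable a uniformly random bought label, if it has one, and label the other variables arbitrarily. This satisfies at least $p/(72\alpha)^2$ constraints in expectation. Hence

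$$p\le(72\alpha)^2\sigma L\le93312\,\alpha^3\sigma x\le x/4.$$

Each copy carries at most one unit, so the direct paths carry at most $x/2$ in all. Every other path crosses at least three copies. The flows through the copies therefore sum to at least $x/2+3x/2=2x$. By induction, the copies alone cost at least $2\alpha x$. This contradiction proves the claim.

The graph $G_J$ has $m\le n_0^{O(J^2)}$ edges. Take $J=\lceil(\log n_0)^A\rceil$, where the constant $A$ satisfies $(2+1/A)(1/2-\gamma)<1$. Then $m$ is quasi-polynomial in $n_0$ and $\log\rho=o(J)$, so $\rho^2<(3/2)^J$ for large $n_0$.

If $G_J$ is infeasible, the formula is unsatisfiable. Otherwise run the algorithm on $G_J$. Its output costs at most $\rho b_J$ if the formula is satisfiable, and at least $(3/2)^Jb_J/\rho>\rho b_J$ if it is not. ∎

## 4 Proper Functions

We now extend Theorem 3.2 to many terminals. Treating the pairs one at a time could cost a multiple of OPT for each pair. Instead, each call to the single-pair algorithm will serve a fixed fraction of the terminals.

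Let $\eta\le1/8$ be a power of $1/2$. Let $\Gamma=\eta^{-2}m^{4/d}(\log m)^{O(d)}$ be the guarantee of Theorem 3.2, with $\epsilon=\eta$, on graphs with at most $3m$ edges.

**Lemma 4.1** *Let $G'$ be obtained from $G$ by contracting vertex sets. Let $W$ be a set of at least two terminals of $G'$ such that $u_F(S)\ge k$ whenever $S$ isolates a terminal. Let $U\subseteq W$ be nonempty. With $\mathrm{poly}(m/\eta)$ calls to the single-pair algorithm, one can find sets $A'\subseteq A\subseteq U$ and a set of edges of cost at most $\Gamma\cdot\mathrm{OPT}$ such that:*

- $|A'|\ge\eta|U|/4$;
- *for each $a\in A'$, these edges carry a flow of value $(1-6\eta)k$ from $a$ to $W-A$.*

**Proof:** For $A\subseteq U$, define a single-pair instance as follows. Join a new source to each $a\in A$ by a free edge of capacity $k$. Merge $W-A$ into the sink, and require a flow of $(1-2\eta)k|A|$. Call $A$ *good* if $F$ and the free edges form a feasible solution.

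Attach a new pendant terminal to each $a\in W$ by an edge of capacity $k$. In $F$ with these edges, each new terminal has minimum isolating capacity exactly $k$. Theorem 2.2 therefore gives a packing of paths in $F$ between distinct terminals of $W$, with total value exactly $k$ ending at each terminal.

Let $X(A)$ be twice the value of the paths with both ends in $A$. The paths with exactly one end in $A$ have value $k|A|-X(A)$. So $A$ is good unless $X(A)>2\eta k|A|$.

Include each element of $U$ in $A$ with probability $\eta$, pairwise independently, using a sample space of size $\mathrm{poly}(m/\eta)$. Then $\mathbf E|A|=\eta|U|$ and $\mathbf EX(A)\le\eta^2k|U|$. The sets that are not good thus contribute at most $\eta|U|/2$ to $\mathbf E|A|$. It follows that some good set in the sample space has $|A|\ge\eta|U|/2$.

Run the single-pair algorithm for every set in the sample space that has at least this size and whose instance is feasible. Keep the cheapest result, which costs at most $\Gamma\cdot\mathrm{OPT}$. It carries a flow of at least $(1-3\eta)k|A|$, which we decompose into simple paths. Each source edge carries at most $k$, so at least half of them carry at least $(1-6\eta)k$. Let $A'$ be the set of their terminals. ∎

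**Theorem 4.2** *For every integer $d\ge1$ and every $0<\epsilon<1/2$, there is a randomized algorithm that, for any proper function $f$, returns a $(1/2-\epsilon)$-feasible set of cost at most*

$$\epsilon^{-4}\,m^{4/d}(\log m)^{O(d)}\log(2f_{\max})\cdot\mathrm{OPT}.$$

*Its expected running time is $m^{O(d^2)}\mathrm{poly}(1/\epsilon)$. For single-source requirements, the same bounds hold for a $(1-\epsilon)$-feasible set.*

**Proof:** Choose $\eta$ between $\epsilon/14$ and $\epsilon/7$. We treat each threshold $k=(1+\eta)^j\le f_{\max}$, $j\ge0$, separately and return the union of the results. There are $O(\eta^{-1}\log 2f_{\max})$ thresholds.

Fix a threshold $k$ and put $\lambda=(1-6\eta)k$. We will give capacity $\lambda$ in the single-source case, and $\lambda/2$ in general, to every cut with $f(S)\ge k$. This suffices because $(1-6\eta)/(1+\eta)\ge1-\epsilon$.

*Single-source requirements.* Let $U$ be the set of vertices with $r(v)\ge k$. While $U$ is nonempty, apply Lemma 4.1 with $W$ equal to $U$ together with the root. Buy the edges it returns and delete $A'$ from $U$. The hypothesis of the lemma holds because a cut isolating a terminal separates some vertex of $U$ from the root. There are $O(\eta^{-1}\log m)$ rounds.

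Suppose that $S$ avoids the root and $f(S)\ge k$. Among the terminals in $S$, let $a$ be one that was deleted last. In that round, $W-A$ consisted of the root and terminals deleted later, so it was disjoint from $S$. The flow from $a$ shows that $S$ has capacity at least $\lambda$.

*Proper functions.* Let $H$ be the set bought so far. Put two vertices in the same *class* if every cut separating them has $u_H(S)\ge\lambda/2$. A class $Q$ is *active* if $f(Q)\ge k$. Since $f$ is proper, a union $I$ of inactive classes has $f(I)<k$. So if no class is active, every cut with $f(S)\ge k$ splits a class, and we are done.

Otherwise, contract all classes and let $W$ be the set of active ones. A set isolating $Q\in W$ has the form $S=Q\cup I$, where $I$ is a union of inactive classes. Then

$$k\le f(V-Q)\le\max\{f(V-S),f(I)\},$$

so $f(S)\ge k$. Since $f(V)=0$, this also shows that $|W|\ge2$. Thus Lemma 4.1 applies.

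Start with $U=W$ and apply the lemma repeatedly, buying its edges and deleting $A'$ from $U$, but keeping $W$ fixed. After $O(\eta^{-1}\log m)$ rounds, every cut isolating a terminal has capacity at least $\lambda$ in the contracted graph of bought edges.

Take the tree of Theorem 2.3 for this graph and $W$, and give each tree edge the capacity of its cut. The set $V_a$ isolates $a$, and its capacity is at most the sum of the capacities of the tree edges at $a$. So each terminal of tree degree at most 2 meets a tree edge of capacity at least $\lambda/2$. More than half of the vertices of a tree have degree at most 2, so there are at least $|W|/4$ such tree edges.

The two classes at the ends of such an edge have now merged. Indeed, a cut of $G$ separating them either splits an old class or is a cut of the contracted graph, and in both cases it has capacity at least $\lambda/2$. Every new active class contains an old one. The number of active classes has therefore dropped to at most $3|W|/4$, and after $O(\log m)$ such phases none is left.

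In total, Lemma 4.1 is applied $O(\eta^{-2}\log^2m\,\log 2f_{\max})$ times, at a cost of at most $\Gamma\cdot\mathrm{OPT}$ each time. ∎

Taking $\epsilon=1/6$ and tripling the chosen edges gives the following.

**Corollary 4.3** *For any proper function $f$, one can meet all requirements using at most three copies of each edge. Relative to the optimum with one copy, the cost factor is $O(m^\gamma\log 2f_{\max})$ in expected polynomial time, for any fixed $\gamma>0$. In expected quasi-polynomial time it is $2^{O(\sqrt{\log m\log\log m})}\log 2f_{\max}$.*

We do not know whether $1/2-\epsilon$ can be raised to $1-\epsilon$ for all proper functions, or whether a subpolynomial guarantee is possible in polynomial time.
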